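# The Real Complexity of D-Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real matrix $A$ is D-stable if $DA$ is stable for every positive diagonal matrix $D$. We show that recognizing such matrices is complete for the universal theory of the reals. The problem is therefore coNP-hard, and it lies outside coNP unless $\mathrm{NP}=\exists\mathbb R$. It remains just as hard to separate robustly D-stable matrices from those that some $D$ makes exponentially unstable. With no complexity assumption, we show that polynomial criteria for D-stability in dimension $N$ need degree $2^{\Theta(N)}$. The proofs apply an exact penalty argument, similar to one for multilinear networks, to eigenvector equations. They also determine the complexity of interval matrix stability and of the real structured singular value.

## 1. Introduction

In models of markets, ecosystems and decentralized controllers, one often knows how the components interact but not how fast each of them reacts. This leads to the system $\dot w=-DAw$ with an unknown positive diagonal matrix $D$. The question of which $A$ make all of these systems stable goes back to Enthoven & Arrow (1956) and Arrow & McManus (1958). Later work has supplied many sufficient conditions, as well as exact tests in dimension at most four (Johnson, 1974; Cain, 1976; Carlson et al., 1982; Kanovei & Logofet, 1998). Finding a checkable characterization in general dimension is a long-standing open problem of matrix stability (Hershkowitz, 1992; Kushel, 2019).

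We call a matrix *stable* if all of its eigenvalues have positive real part, and *semistable* if they have nonnegative real part. A real matrix $A$ is *D-stable* (*D-semistable*) if $DA$ is stable (semistable) for all positive diagonal $D$. It is *totally stable* if all of its principal submatrices are D-stable.

The structure of the problem comes from the function $\det(A+\operatorname{diag}(e))$, which is affine in each coordinate of $e$. It gives two ways of losing stability.

- **Type I (Real):** Some $DA$ has a real eigenvalue $\lambda\le 0$. This is one real multilinear equation.
- **Type II (Oscillatory):** Some $DA$ has an eigenvalue $i\omega\neq0$. This is a pair of real multilinear equations.

A multilinear function attains its extrema over a box at vertices, so type I is combinatorial. As is well known, it occurs exactly when $A$ is singular or has a negative principal minor. We show that the second equation in type II removes all such structure, because two equations of this special form can simulate an arbitrary polynomial system.

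Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE. The complements of its problems form the class $\forall\mathbb R$.

**Main Result 1.** *Deciding whether a rational matrix is D-stable is $\forall\mathbb R$-complete. The same holds for D-semistability and total stability.*

Thus there is no polynomial-time test unless $\mathrm P=\exists\mathbb R$. Unless $\mathrm{NP}=\exists\mathbb R$, failure does not even have short, efficiently checkable certificates. One might still hope for a long list of simple inequalities, like the principal minor conditions in type I. We exclude this unconditionally.

**Main Result 2.** *The least degree of a description of the D-stable $N\times N$ matrices by finitely many polynomial inequalities is $2^{\Theta(N)}$.*

Section 2 builds the simulation, and section 3 shows that the hardness does not depend on marginal cases. In section 4 we apply the same matrices to two standard problems of robust control.

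Our focus on multilinearity comes from Laurent & von Brecht (2018), who study ReLU networks through their multilinear structure. In their theorem 7 they replicate shared parameters and tie the replicas together with a quadratic penalty. Pairing the critical point equations with the parameters cancels the multilinear terms, by Euler's identity, and so the penalty vanishes at every critical point. Our argument has a similar replication and cancellation, with eigenvectors in place of critical points. In this setting the cancellation is a semidefinite Lyapunov identity, which Carlson et al. (1982) used to characterize tridiagonal D-stable matrices.

The closest work on our question is that of Chen et al. (1995). They express D-stability through a real structured singular value and suggest that it may be NP-hard. We know of no earlier proof of this. Hardness at the level of NP is known for P-matrices (Coxson, 1994), for interval matrices (Nemirovskii, 1993; Poljak & Rohn, 1993), and for computing or approximating the real structured singular value (Braatz et al., 1994; Fu, 1997). Encoding arithmetic by plane configurations follows the tradition of von Staudt and Mnëv (1988). Using repeated squaring to pass to strict inequalities is also standard (Schaefer & Štefankovič, 2017). The appendix contains all proofs.

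## 2. Global Structure of the Unstable Set

We identify $\mathbb C$ with the Euclidean plane and write $\langle a,b\rangle:=\operatorname{Re}(\bar ab)$ for $a,b\in\mathbb C$. Vectors carry the Euclidean norm $|\cdot|$.

### 2.1. Replicas and Exact Penalties

If $DAw=i\omega w$, then each coordinate of $Aw$ is perpendicular to the matching coordinate of $w$. This condition does not mention $D$.

**Definition 1.** A nonzero $w\in\mathbb C^N$ is **neutral** for a real matrix $A$ if $\langle w_\ell,(Aw)_\ell\rangle=0$ for every $\ell$.

**Lemma 1.** *Let $\mathcal C$ be a connected set of real matrices, none of which has a neutral vector. If some $A\in\mathcal C$ satisfies $A+A^T\succeq0$, then all members of $\mathcal C$ are totally stable.*

Take a list of pairs $(a_p,b_p)$, $1\le p\le m$, of linear forms with real coefficients in a complex vector $z$. Assume that each coordinate of $z$ occurs as one of the forms. Put $N:=2m$ and
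$$Fz:=\big(a_1(z),b_1(z),\ldots,a_m(z),b_m(z)\big).$$
Let $\Pi$ select one occurrence of each coordinate of $z$, so that $\Pi F=I$.

We now regard the $N$ forms as independent replicas $w_1,\dots,w_N$ and penalize their inconsistency. Define
$$L:=I-F\Pi,\qquad J:=\bigoplus_{p=1}^m\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A_0:=J+L^TL. \tag{1}$$
For the bilinear form $\phi(a,b)=\langle a,b\rangle$, each block of $J$ is the vector field $(\nabla_a\phi,-\nabla_b\phi)$. By Euler's identity, pairing this field with $(a,b)$ gives $\phi-\phi=0$. Only the penalty survives:
$$\sum_\ell\langle w_\ell,(A_0w)_\ell\rangle=|Lw|^2. \tag{2}$$

**Lemma 2 (Exact Penalty).**

1. *If $w$ is neutral for $A_0$, then $w=Fz$ for some $z\ne0$, and $\langle a_p(z),b_p(z)\rangle=0$ for all $p$.*
2. *If $b_p(z)=i\,d_p\,a_p(z)$ with $d_p>0$ for all $p$, then $A_0Fz=iEFz$ for $E:=\operatorname{diag}(d_1,d_1^{-1},\ldots,d_m,d_m^{-1})$.*

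A single eigenvalue on the imaginary axis therefore enforces as many right angles as we wish on a configuration in the plane.

### 2.2. Equations as Right Angles

A *system* $\Phi$ consists of variables $x_1,\ldots,x_n$ and $q$ equations of the first four types in the table below. We write $\operatorname{Sol}(\Phi)$ for its set of solutions in $[\frac12,2]^n$.

We add a variable $x_0$, with intended value $1$. For each $1\le j\le n$ we also add a partner variable $x_{n+j}$ and the *range equation* in the last row. When $x_0=1$, each equation reads $\alpha\alpha'=\beta\beta'$ for the linear forms shown.

| Equation | $\alpha$ | $\alpha'$ | $\beta$ | $\beta'$ |
|---|---|---|---|---|
| $x_j=c$, where $c\in[\frac12,2]$ | $x_j$ | $x_0$ | $x_0$ | $cx_0$ |
| $x_j+x_k=x_l$ | $x_j+x_k$ | $x_0$ | $x_0$ | $x_l$ |
| $x_jx_k=1$ | $x_j$ | $x_k$ | $x_0$ | $x_0$ |
| $(x_j-1)^2=x_k-1$ | $x_j-x_0$ | $x_j-x_0$ | $x_0$ | $x_k-x_0$ |
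| $(4x_j-5)^2+9(x_{n+j}-1)^2=9$ | $4x_j-5x_0$ | $4x_j-5x_0$ | $9x_{n+j}$ | $2x_0-x_{n+j}$ |

Systems that use only the first three types, with $c=1$, are the instances of the problem ETR-INV. Deciding whether such an instance has $\operatorname{Sol}(\Phi)\neq\emptyset$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2022).

Take $z=(u,v)$ with $u=(u_0,\ldots,u_{2n})$ and $v=(v_0,\ldots,v_{2n})$. Call an ordered pair of indices $(r,s)$ *linked* if both belong to one of the triples $\{0,j,n+j\}$, where $r=s$ is allowed. For each linked $(r,s)$, our list contains the two pairs
$$(a,b)=(u_r,\;v_s)\qquad\text{and}\qquad(a,b)=(u_r-v_r,\;u_s+v_s). \tag{3}$$
For each equation, including the range equations, it contains the pair
$$a=\alpha(u)+\beta(v),\qquad b=-(\alpha'+\beta)(u)+(\beta'+\alpha)(v). \tag{4}$$
Let $\Pi$ read $z$ from the pairs $(u_r,v_r)$. The resulting matrix (1) is denoted $A_0(\Phi)$. It has order $N=34n+2q+4$, and its entries are integers when $\Phi$ is an ETR-INV instance.

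The next two lemmas pass from solutions to right angles and back.

**Lemma 3.** *Extend a point of $\operatorname{Sol}(\Phi)$ by $x_0=1$ and $x_{n+j}=1+\sqrt{1-(4x_j-5)^2/9}$. Then $z=(x,ix)$ satisfies $b_p(z)=i\,d_p\,a_p(z)$ with $d_p\in[\frac14,4]$ for all $p$. For the pairs (3) we have $d_p=x_s/x_r$.*

**Lemma 4 (Rigidity).** *There is an absolute constant $C$ with the following property. Suppose that $|z|=1$ and that $|\langle a_p(z),b_p(z)\rangle|\le\delta$ for all $p$, where $0\le\delta\le1/(CN)$. Then $u_0\ne0$, and there is an $x\in[\frac12,2]^n$ such that*

1. *$|u_j/u_0-x_j|\le CN\delta$ for $1\le j\le n$, and*
2. *$x$ satisfies each equation of $\Phi$ with error at most $CN\delta$.*

Together they identify the scalings that destroy stability. For $0\le j\le n$, let $D_{[j]}$ denote the diagonal entry of $D$ in the first row of the block belonging to $(u_j,v_0)$.

**Theorem 1 (Universality).** *Every system $\Phi$ satisfies*
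$$\operatorname{Sol}(\Phi)=\left\{\left(\frac{D_{[1]}}{D_{[0]}},\ldots,\frac{D_{[n]}}{D_{[0]}}\right):\ D\text{ is positive diagonal and }DA_0(\Phi)\text{ is not stable}\right\}.$$
*If $\operatorname{Sol}(\Phi)$ is empty, then $A_0(\Phi)$ has no neutral vector.*

In particular, $A_0(\Phi)$ is D-stable exactly when $\Phi$ has no solution. Even a test of all rational scalings can miss the instability.

**Corollary 1.** *There is an integer matrix $A$ that is not D-stable, although $DA$ is stable for every rational positive diagonal $D$.*

A *polynomial criterion* in dimension $N$ is a finite Boolean combination of sign conditions on real polynomials in the entries of $A$ that holds exactly when $A$ is D-stable. Its degree is the largest degree of these polynomials. We place no limit on their number.

**Theorem 2 (Degree of a Criterion).** *If $K\ge1$ and $N\ge36K+42$, then every polynomial criterion in dimension $N$ has degree at least $2^{K-1}$. A criterion of degree $2^{O(N)}$ exists.*

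Minors have degree at most $N$. Criteria written in terms of minors therefore need exponential degree as well.

## 3. Perturbation Analysis

The matrices $A_0(\Phi)$ are always D-semistable, so their instabilities are marginal. To produce exponential growth we add a small source of energy. It must be too weak to sustain an oscillation when $\Phi$ has no solution. An unsolvable system can be solvable up to a doubly exponentially small error, so we let the system itself compute the strength of the source.

Let $\Phi$ be an ETR-INV instance with $n\ge2$. Put $\nu:=n+q$ and $K:=6\nu$. Form $\Phi'$ by adding variables $y_0,\ldots,y_K$ and the equations
$$y_0=\tfrac54,\qquad (y_l-1)^2=y_{l+1}-1\quad(0\le l<K). \tag{5}$$
Their only solution is $y_l=1+\theta_l$, where $\theta_l:=4^{-2^l}$.

Let $N$ be the order of $A_0(\Phi')$, and let $u_*$ be the coordinate of $u$ that belongs to $y_K$. Define $h\in\mathbb R^N$ by $h^Tw=u_*-u_0$ for $(u,v)=\Pi w$, and set
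$$A_\varepsilon:=A_0(\Phi')-\varepsilon\,hh^T. \tag{6}$$

**Theorem 3 (Robust Dichotomy).** *There is an absolute integer constant $C_0$ such that the following hold for $\varepsilon=N^{-C_0}$.*

1. *If $\operatorname{Sol}(\Phi)=\emptyset$, then every real matrix in some neighborhood of $A_\varepsilon$ is totally stable.*
2. *If $\operatorname{Sol}(\Phi)\ne\emptyset$, then $DA_\varepsilon$ has an eigenvalue with negative real part for some diagonal $D$ with diagonal entries in $[\frac14,4]$.*

One reduction thus covers every notion that lies between these alternatives. This includes *strong D-stability* (Abed, 1986), which asks that all nearby matrices be D-stable.

**Corollary 2.** *D-stability, D-semistability and total stability are $\forall\mathbb R$-complete, and strong D-stability is $\forall\mathbb R$-hard. Hardness holds for integer matrices whose entries are polynomially bounded in the dimension.*

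## 4. Interval Matrices and Structured Singular Values

An *interval matrix* is the set of real matrices whose entries range independently over given closed intervals with rational endpoints. Whether it contains a singular matrix is a question about one multilinear equation. The vertices decide that question, which places it in NP. Stability again involves two equations, and here the known NP-hardness understates the difficulty.

**Theorem 4 (Interval Matrices).** *Deciding whether every member of an interval matrix is stable is $\forall\mathbb R$-complete.*

For a complex matrix $M$, the *real structured singular value* with non-repeated scalar blocks is
$$\mu(M):=\big(\min\{\|\Delta\|:\ \Delta\text{ real diagonal},\ \det(I-\Delta M)=0\}\big)^{-1},$$
with $\mu(M)=0$ if no such $\Delta$ exists.

**Theorem 5 (Structured Singular Values).** *For matrices over $\mathbb Q(i)$, deciding whether $\mu(M)\ge1$ is $\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard even to distinguish $\mu(M)\ge1$ from $\mu(M)=0$.*

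## 5. Conclusion

The two ways of losing stability differ sharply. A real eigenvalue crossing is governed by one multilinear equation, and a single principal minor certifies it. An oscillation must dissipate no energy, so it turns a quadratic penalty on replicas into an exact constraint. This suffices to express any polynomial system. As a result, D-stability is as hard as the universal theory of the reals, and general quantifier elimination already gives criteria of optimal degree, up to the constant in the exponent.

In all of our constructions the uncertain parameters store energy and do not dissipate it. The argument therefore does not cover additive D-stability, which concerns $A+D$, and we leave that case open.

---

# Appendix: Proofs of Lemmas and Theorems

Statements and equations introduced here carry numbers from 100 onward. The constants in $O(\cdot)$ are absolute.

## Proofs for section 2: Global Structure of the Unstable Set

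**Proof of Lemma 1.** Fix a nonempty index set $S$ and a positive diagonal $D$ of order $|S|$. Write $A_S$ for the principal submatrix of $A$ on $S$.

If $DA_Sw=i\omega w$ with $w\neq0$ and $\omega\in\mathbb R$, then extending $w$ by zeros gives a neutral vector of $A$. So for $A\in\mathcal C$ the matrix $DA_S$ has no eigenvalue on the imaginary axis. Its number of eigenvalues with negative real part is therefore constant on $\mathcal C$.

An eigenpair $DA_Sw=\lambda w$ obeys
$$(\operatorname{Re}\lambda)\,w^*D^{-1}w=\tfrac12\,w^*(A_S+A_S^T)w. \tag{100}$$
At a matrix with $A+A^T\succeq0$ that number is thus zero. ∎

**Proof of Lemma 2.** If $w$ is neutral, then (2) gives $Lw=0$. Hence $w=Fz$ for $z=\Pi w\neq0$, and $A_0w=Jw$. Neutrality in the first row of block $p$ reads $\langle a_p(z),b_p(z)\rangle=0$.

For the second claim, $LF=0$ gives $A_0Fz=JFz$. Block $p$ of this vector is $(b_p,-a_p)=(i\,d_pa_p,\ i\,d_p^{-1}b_p)$. ∎

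**Proof of Lemma 3.** All coordinates of the extended point lie in $[\frac12,2]$, and the range equations hold. For the pairs (3) we have
$$ix_s=i\,\frac{x_s}{x_r}\,x_r\qquad\text{and}\qquad(1+i)x_s=i\,\frac{x_s}{x_r}\,(1-i)x_r .$$

For a pair (4), evaluate all four forms at $x$. Then $\beta>0$, and we put $d:=1+\alpha'/\beta$. The equation $\alpha\alpha'=\beta\beta'$ gives $\alpha'+\beta=d\beta$ and $\beta'+\alpha=d\alpha$. Consequently
$$b=d(-\beta+i\alpha)=i\,d\,(\alpha+i\beta)=i\,d\,a.$$
In the five rows of the table, $d$ equals
$$2,\qquad 2,\qquad 1+x_k,\qquad x_j,\qquad 1+\frac{4x_j-5}{9x_{n+j}}.$$
Since $|4x_j-5|\le3$ and $x_{n+j}\ge1$, all five values lie in $[\frac14,4]$. ∎

**Proof of Lemma 4.** For linked $(r,s)$, the pairs (3) give
$$\langle u_r,v_s\rangle=O(\delta),\qquad\langle u_r,u_s\rangle-\langle v_r,v_s\rangle=O(\delta). \tag{101}$$

STEP 1: *The coordinate $u_0$ is not small.* The pair (4) of the $j$th range equation involves only indices in $\{0,j,n+j\}$. Expanding it with (101) yields
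$$\langle a,b\rangle=\langle\beta(u),\beta'(u)\rangle-\langle\alpha(u),\alpha'(u)\rangle+O(\delta).$$
After inserting the forms, this becomes
$$|4u_j-5u_0|^2+9|u_{n+j}-u_0|^2=9|u_0|^2+O(\delta).$$
Thus $|u_r|^2=O(|u_0|^2+\delta)$ for every $r$. By (101) the same bound holds for $|v_r|^2$. Summing over $r$ gives $1=O\big(N(|u_0|^2+\delta)\big)$. If $C$ is large enough, it follows that $u_0\ne0$ and $|u_0|^{-2}=O(N)$.

STEP 2: *The configuration is nearly $(x,\pm ix)$.* Replace $z$ by $z/u_0$. This divides every product $\langle\cdot,\cdot\rangle$ by $|u_0|^2$. Now $u_0=1$, and the estimates above hold with
$$\delta':=\delta/|u_0|^2=O(N\delta)$$
in place of $\delta$, where $u_0$ in this formula is the original value. For large $C$ we have $\delta'\le1$, so all coordinates are $O(1)$. Put $x_r:=\operatorname{Re}u_r$.

We apply (101) four times.

- From $\langle u_0,v_s\rangle=O(\delta')$ we get $\operatorname{Re}v_s=O(\delta')$.
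- From $|v_0|^2=1+O(\delta')$ we then get $v_0=\sigma i+O(\delta')$ for some sign $\sigma$.
- From $\langle u_r,v_0\rangle=O(\delta')$ we get $u_r=x_r+O(\delta')$.
- From $\langle u_0,u_s\rangle-\langle v_0,v_s\rangle=O(\delta')$ we get $v_s=\sigma ix_s+O(\delta')$.

Each pair (4) therefore satisfies
$$\langle a,b\rangle=\beta(x)\beta'(x)-\alpha(x)\alpha'(x)+O(\delta').$$
As $x_0=1$, the point $x$ satisfies every equation with error $O(\delta')$.

The range equations give $|4x_j-5|\le3+O(\delta')$ for $1\le j\le n$. Moving each such $x_j$ to the nearest point of $[\frac12,2]$ changes it by $O(\delta')$, and changes the error in each equation of $\Phi$ by $O(\delta')$. Both claims follow. ∎

**Proof of Theorem 1.** Let $w$ be neutral for $A_0(\Phi)$. By lemma 2, $w=Fz$ and all the angles are exactly right. Lemma 4 with $\delta=0$ shows that $u_0\ne0$ and
$$(u_1/u_0,\ldots,u_n/u_0)\in\operatorname{Sol}(\Phi).$$
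This proves the last assertion of the theorem.

Suppose that $DA_0$ is not stable. By (100) it has an eigenvalue $\lambda$ on the imaginary axis, and the eigenvector $w$ is neutral. Then $A_0w=Jw$, and the first row of the block of $(u_j,v_0)$ reads
$$D_{[j]}v_0=\lambda u_j\qquad(0\le j\le n).$$
By (101) with $\delta=0$ we have $|v_0|=|u_0|\ne0$. Hence $\lambda\neq0$ and $D_{[j]}/D_{[0]}=u_j/u_0$, so these ratios solve $\Phi$.

Conversely, let $x\in\operatorname{Sol}(\Phi)$. Lemmas 3 and 2 give $w\ne0$ with $A_0w=iEw$. For $D=E^{-1}$ the matrix $DA_0$ has the eigenvalue $i$, and $D_{[j]}=x_j$ for $0\le j\le n$. ∎

**Proof of Corollary 1.** Apply theorem 1 to the system $x_1+x_1=x_2$, $x_1x_2=1$. Its only solution in $[\frac12,2]^2$ is $(1/\sqrt2,\sqrt2)$. ∎

**Proof of Theorem 2.** For $(\xi,\tau)\in(0,1)^2$, consider the system
$$y_0=1+\xi,\qquad(y_l-1)^2=y_{l+1}-1\quad(0\le l<K),\qquad y_K=1+\tau .$$
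It is solvable exactly when $\tau=\xi^{2^K}$. It has $K+1$ variables and $K+2$ equations, so its matrix has order $36K+42$. Adding an identity block gives a matrix $A(\xi,\tau)$ of order $N$.

The matrix $F$ is affine in $(\xi,\tau)$ and $\Pi$ is constant. The entries of $A(\xi,\tau)$ are therefore polynomials of degree at most two. By theorem 1, $A(\xi,\tau)$ fails to be D-stable exactly on the arc $\tau=\xi^{2^K}$.

Substitute $A(\xi,\tau)$ into the polynomials of a criterion. Let $f_1,\ldots,f_t$ be those results that are not the zero polynomial. Suppose that no $f_j$ vanishes on the whole arc. Then each has finitely many zeros on it, so some point of the arc is a zero of none. All signs are constant near that point, and hence so is the truth value of the criterion. This is impossible, since nearby points off the arc give D-stable matrices.

Some $f_j$ therefore vanishes on the arc. Division with remainder in the variable $\tau$ shows that $\tau-\xi^{2^K}$ divides $f_j$. Thus $\deg f_j\ge2^K$, and the polynomial it came from has degree at least $2^{K-1}$.

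For the upper bound, $A$ fails to be D-stable exactly when
$$\exists\,D,w,\lambda:\qquad D_{\ell\ell}>0\ \text{ for all }\ell,\qquad|w|^2=1,\qquad DAw=\lambda w,\qquad\operatorname{Re}\lambda\le0. \tag{102}$$
This formula has $3N+2$ quantified real variables and degree three. Eliminating one block of $k$ quantified variables from a formula of degree $d$ gives a quantifier-free formula of degree $d^{O(k)}$ (Basu et al., 1996). Here that degree is $2^{O(N)}$. ∎

## Proofs for section 3: Perturbation Analysis

In this part $A_0=A_0(\Phi')$. We write $X\lesssim Y$ if $X\le N^{C'}Y$ for an absolute constant $C'$ that does not depend on $C_0$. In particular $\|F\|,\|L\|\lesssim1$. Note also that $|h|=\sqrt2$.

Theorem 3 needs two auxiliary lemmas. The first measures how badly an unsolvable instance fails. The second isolates the eigenvalue $i$ in a solvable instance.

**Lemma 100.** *If $\operatorname{Sol}(\Phi)=\emptyset$, then every $x\in[\frac12,2]^n$ violates some equation of $\Phi$ by more than $\theta_K$.*

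*Proof.* We use the main theorem of Jeronimo et al. (2013). Consider a subset of $\mathbb R^n$, $n\ge2$, defined by $k$ polynomial equations and weak inequalities, and a further polynomial $G$. Assume that all of these polynomials have degree at most an even number $d$ and integer coefficients bounded by $H$. If the minimum of $G$ on a compact connected component of the set is nonzero, then its absolute value is at least
$$\big(2^{4-n/2}\max\{H,\,2n+2k\}\,d^n\big)^{-n2^nd^n}.$$

Apply this to the box $[\frac12,2]^n$ and the sum $G$ of the squared errors in the equations of $\Phi$. We may take $k=2n$, $d=4$ and $H=4\nu$. Since $\nu\ge2$, we obtain
$$\min G\ge(96\,\nu\,4^\nu)^{-\nu8^\nu}\ge2^{-6\nu^28^\nu}\ge2^{-2^K}>\nu\,\theta_K^2 .$$
There are at most $\nu$ equations, so one of the errors exceeds $\theta_K$. ∎

Now suppose that $\Phi$ is solvable. Then so is $\Phi'$. Extend a solution of $\Phi'$ to a vector $x$ as in lemma 3, and put $w^\circ:=F(x,ix)$. Lemma 2 gives $A_0w^\circ=iEw^\circ$, where the diagonal entries of $E$ lie in $[\frac14,4]$. Define
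$$D:=E^{-1},\qquad B:=D^{1/2}A_0D^{1/2},\qquad\varphi:=\frac{D^{-1/2}w^\circ}{|D^{-1/2}w^\circ|}.$$
Since $Lw^\circ=0$, we also have $A_0^Tw^\circ=-iEw^\circ$. Hence $B\varphi=i\varphi$ and $B^*\varphi=-i\varphi$. The Hermitian orthogonal complement $\varphi^\perp$ is therefore invariant under $B$.

**Lemma 101.** *There is a $\kappa>0$ with $\kappa^{-1}\lesssim1$ such that $|(B-i)\psi|\ge\kappa|\psi|$ for all $\psi\in\varphi^\perp$.*

*Proof.* Let $\psi\in\varphi^\perp$ be a unit vector. Put
$$w:=D^{1/2}\psi,\qquad f:=(A_0-iE)w=D^{-1/2}(B-i)\psi .$$
It suffices to show that $1\lesssim|f|$, and we may assume that $|f|\le1$.

By (2), $|Lw|^2=\operatorname{Re}(w^*f)\le2|f|$. With $z=(u,v)=\Pi w$ we have $w=Fz+Lw$, and so
$$(J-iE)Fz=f-L^TLw-(J-iE)Lw .$$
It follows that $|b_p(z)-i\,d_pa_p(z)|\lesssim|f|^{1/2}$ for every $p$. For the pairs $(u_0,v_s)$ and $(u_r,v_0)$ this says
$$|v_s-ix_su_0|\lesssim|f|^{1/2},\qquad|v_0-iu_r/x_r|\lesssim|f|^{1/2}.$$

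These bounds give $|z-u_0(x,ix)|\lesssim|f|^{1/2}$, and then $|w-u_0w^\circ|\lesssim|f|^{1/2}$. Multiplying by $D^{-1/2}$ shows that
$$1=\operatorname{dist}(\psi,\mathbb C\varphi)\lesssim|f|^{1/2}.\qquad∎$$

**Proof of Theorem 3.** We treat the two alternatives in turn.

STEP 1: *The unsolvable case.* Let $0\le\varepsilon\le N^{-C_0}$. Suppose, for a contradiction, that $w$ is neutral for $A_\varepsilon$. Put
$$z:=\Pi w,\qquad e:=Lw,\qquad\eta:=|h^Tw|=|u_*-u_0|,$$
so that $w=Fz+e$. Summing the neutrality conditions and using (2) gives
$$|e|^2=\varepsilon\eta^2. \tag{103}$$
If $z=0$, then $\eta=0$ and $e=0$, which contradicts $w\ne0$. We may therefore scale $w$ so that $|z|=1$. Then $\eta\le\sqrt2$.

We have
$$A_\varepsilon w=JFz+Je+L^Te-\varepsilon h(h^Tw).$$
Neutrality in the first row of each block, together with (103), yields
$$\delta:=\max_p|\langle a_p(z),b_p(z)\rangle|\lesssim\sqrt\varepsilon\,\eta .$$
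Let $C$ be the constant of lemma 4 and put $\rho:=CN\delta$. If $C_0$ is large enough, then
$$\rho\le\eta/32<1/16. \tag{104}$$

Lemma 4, applied to $\Phi'$, now provides a point $(x,y)$ with coordinates in $[\frac12,2]$. It satisfies each equation of $\Phi'$ with error at most $\rho$, and $|u_*/u_0-y_K|\le\rho$.

We claim that $|y_l-1|\le\theta_l+4\rho$ for all $l$. This holds for $l=0$ by (5). If it holds for $l$, then $\theta_l\le\frac14$ and (104) give
$$|y_{l+1}-1|\le(\theta_l+4\rho)^2+\rho\le\theta_{l+1}+2\rho+\rho+\rho,$$
which proves the claim.

Since $|u_0|\le1$, we conclude that
$$\eta\le|u_*/u_0-1|\le\theta_K+5\rho\le\theta_K+\tfrac5{32}\eta .$$
Hence $\eta\le2\theta_K$ and $\rho\le\theta_K$. This contradicts lemma 100.

So no matrix on the segment $\{A_\varepsilon:0\le\varepsilon\le N^{-C_0}\}$ has a neutral vector. The matrices that do have one form a closed set, by compactness of the unit sphere. Thus a small ball around the endpoint $A_{N^{-C_0}}$ contains none of them either. Lemma 1, applied to the union of the segment and the ball, proves the first claim.

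STEP 2: *The solvable case.* Take $D$, $B$, $\varphi$ and $\kappa$ as above. Choose $C_0$ large enough that $\varepsilon=N^{-C_0}\le\kappa/48$.

The matrix $DA_\varepsilon$ is similar to $B-\varepsilon gg^*$, where $g:=D^{1/2}h$ is real and $|g|^2\le8$. Write $g=\zeta\varphi+g'$ with $g'\in\varphi^\perp$. Since $h^Tw^\circ=\theta_K\ne0$, we have $\zeta\ne0$.

Let $|\lambda-i|\le\kappa/2$. By lemma 101, the restriction of $B-\lambda$ to $\varphi^\perp$ has an inverse $R(\lambda)$ of norm at most $2/\kappa$. Therefore
$$Q(\lambda):=\varepsilon\,g'^*R(\lambda)g'$$
satisfies $|Q(\lambda)|\le\frac13$. The continuous map
$$\lambda\longmapsto i-\frac{\varepsilon|\zeta|^2}{1-Q(\lambda)}$$
takes values within $12\varepsilon\le\kappa/4$ of $i$. By Brouwer's theorem it has a fixed point $\lambda$ in the disc. As $\zeta\ne0$ and $\operatorname{Re}(1-Q(\lambda))>0$, this fixed point has $\operatorname{Re}\lambda<0$.

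It remains to check that $\lambda$ is an eigenvalue. Put $c:=\bar\zeta/(1-Q(\lambda))$ and $\psi:=\varepsilon c\,R(\lambda)g'$. Then
$$g^*(\varphi+\psi)=\bar\zeta+cQ(\lambda)=c$$
and
$$(B-\lambda)(\varphi+\psi)=\varepsilon c\,\zeta\varphi+\varepsilon c\,g'=\varepsilon c\,g .$$
So the nonzero vector $\varphi+\psi$ is an eigenvector of $B-\varepsilon gg^*$ with eigenvalue $\lambda$. ∎

**Proof of Corollary 2.** Formula (102) shows that D-stability lies in $\forall\mathbb R$. For D-semistability, replace $\operatorname{Re}\lambda\le0$ by $\operatorname{Re}\lambda<0$. For total stability, add variables $\chi_\ell$ with $\chi_\ell^2=\chi_\ell$, and replace the eigenvector equation by
$$(1-\chi_\ell)w_\ell=0,\qquad\chi_\ell\,(DAw-\lambda w)_\ell=0 .$$

For hardness, map an ETR-INV instance $\Phi$ to $16N^{C_0}A_\varepsilon$ with $\varepsilon=N^{-C_0}$. This matrix has order $N=O(\nu)$ and integer entries of size $N^{O(1)}$, and it is computable in polynomial time. By theorem 3 it has all four properties if $\Phi$ is unsolvable, and none of them otherwise. ∎

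## Proofs for section 4: Interval Matrices and Structured Singular Values

In both theorems, membership follows by quantifying over the uncertain entries and an eigenvector, as in (102). For hardness, let $\Phi$ be an ETR-INV instance and put $A:=A_0(\Phi)$. Theorem 1 and lemmas 2 and 3 give the following alternative.

- If $\Phi$ is unsolvable, then $A$ has no neutral vector.
- If $\Phi$ is solvable, then $Aw=iEw$ for some $w\ne0$ and some diagonal $E$ with diagonal entries in $[\frac14,4]$.

**Proof of Theorem 4.** Consider the interval matrix whose members are
$$T(\Delta):=\begin{pmatrix}0&-I\\ \Delta&A\end{pmatrix},\qquad\Delta\text{ diagonal},\quad\Delta_{\ell\ell}\in[5,24].$$
Each member is nonsingular. A number $\lambda\neq0$ is an eigenvalue, with eigenvector $(w,-\lambda w)$, exactly when
$$Aw=(\lambda I+\lambda^{-1}\Delta)w,\qquad w\ne0. \tag{105}$$
Pairing (105) with $w$ and using (2) gives
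$$|Lw|^2=(\operatorname{Re}\lambda)\big(|w|^2+|\lambda|^{-2}w^*\Delta w\big).$$
Hence $\operatorname{Re}\lambda\ge0$. If equality holds, then (105) shows that $w$ is neutral. So every member is stable when $\Phi$ is unsolvable.

When $\Phi$ is solvable, $\Delta:=25I-5E$ has diagonal entries in $[5,24]$, and (105) holds with $\lambda=5i$. Thus $T(\Delta)$ is not stable. ∎

**Proof of Theorem 5.** Put $M:=-4iA$. Suppose that $w=\Delta Mw$ for a real diagonal $\Delta$ and some $w\neq0$. Then $w_\ell=-4i\Delta_{\ell\ell}(Aw)_\ell$ for every $\ell$, so $w$ is neutral. Hence $\mu(M)=0$ when $\Phi$ is unsolvable.

When $\Phi$ is solvable we have $Mw=4Ew$. The matrix $\Delta:=(4E)^{-1}$ then has norm at most one and makes $I-\Delta M$ singular. Thus $\mu(M)\ge1$. ∎
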